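# Exact ground state energies of diluted $p$-spin glasses with fixed even connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $\pm1$ $p$-spin glass, or MAX-$p$-XORSAT, on random $d$-regular hypergraphs, for $p\ge3$ and even $d>p$. Franz, Leone, Ricci-Tersenghi and Zecchina derived a closed formula for its ground state energy from a factorized one-step replica symmetry breaking Ansatz. We prove that the formula is correct if and only if an explicit stability parameter is at most one. For $p=3$ this happens exactly at the even connectivities $d=4,6,8,10$. For large $p$ it happens up to $d=(2\pi+o(1))4^p/p^2$. We also prove that the formula bounds the mean ground state energy from below on every hypergraph with these degrees.

---

A frustrated system cannot satisfy all its interactions, and the first question about it is how many must be violated. For spin glasses on sparse random graphs this is also a question about the optimum of a random combinatorial problem. Replica symmetry breaking (RSB) proposes an answer [1], which becomes explicit when one step of breaking (1RSB) suffices. The mathematical difficulty is to decide when it does.

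Franz, Leone, Ricci-Tersenghi and Zecchina [2] applied a factorized Ansatz [3] to the $p$-spin glass with fixed connectivity. For even connectivity they found a closed expression for the ground state energy, and they suggested that a rigorous derivation should be possible. Montanari and Ricci-Tersenghi [4] later tested this solution against further symmetry breaking. For $p=3$ they found it locally stable up to connectivity 10. Both calculations are heuristic.

On the rigorous side, the 3-XORSAT threshold predicted in [2] was proved in [5]. In the frustrated phase, interpolation gives one-sided bounds for even $p$ [6]. The Mézard–Parisi formula has recently been proved for even $p$ and Poisson connectivities [7], but it is an infimum over all depths of RSB and does not identify the optimal depth. For regular MAX-NAE-SAT with large clauses, Bartha, Sun and Zhang [8] proved the 1RSB bound and its failure in a range beyond the stability threshold, and left exactness below the threshold open. For independent sets in random regular graphs, 1RSB was proved at large degree in [9], and in the whole stable range by Csóka and Harangi [10].

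Here we determine exactly when the closed formula of [2] holds, for every $p\ge3$ and every even connectivity larger than $p$. For the lower bound on the energy we release the spins one at a time and use an inequality known from differential privacy [11]. This needs no convexity, so it covers odd $p$. For the upper bound we plant a configuration of cavity messages and control its conditional entropy by a fixed point equation. That strategy comes from [12], and our use of conditionally independent replicas is close to [10]. We then analyze all the fixed points, up to and including the stability threshold.

The model has $N$ spins with $d=k+1=2n$ half-edges each, and $dN/p$ clauses with $p$ slots each. The hypergraph $G$ is a uniform matching of half-edges to slots. Statements that hold with high probability survive conditioning on $G$ being simple. The couplings $J_a=\pm1$ are independent and uniform, and
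$$E_N=\min_{\sigma\in\{\pm1\}^N}\Big(-\sum_aJ_a\prod_{i\in a}\sigma_i\Big)=2V-\frac{dN}p ,$$
where $V$ is the least number of violated clauses. By Azuma's inequality, $\Pr(|V-\mathbb EV|>\delta N)$ is exponentially small for each $\delta>0$.

For $y>0$ put $z=1/t=e^{2y}$, $q=t/(1+t)$ and $\rho=\tanh y=1-2q$. Let $\varepsilon(r)$ be the probability that $k$ independent signs of mean $r$ have a negative sum, and write $\varepsilon=\varepsilon(\rho)$. Then $2^{-d}\sum_{u\in\{\pm1\}^d}e^{y|\sum u_j|}=2(1-\varepsilon)\cosh^dy$. The functional of [2], written for general $p$, is
$$f_0(y)=-\frac1y\Big[\ln\big(2(1-\varepsilon)\big)+\frac dp\ln\cosh y\Big].$$
The stability parameter is
$$\lambda(y)=(p-1)\kappa,\qquad \kappa=\frac{n\binom k{n-1}t^{n-1}}{\sum_{j<n}\binom kjt^j}.$$

**Theorem.** *Let $p\ge3$, let $d>p$ be even, and let $y^*$ be any maximizer of $f_0$.*

*(a) For every fixed $G$ with these degrees and every $y>0$, we have $\mathbb E_Je^{-yE_N}\le e^{-yNf_0(y)}$. In particular $\mathbb E_JE_N\ge Nf_0(y^*)$.*

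*(b) If $\lambda(y^*)\le1$, then $E_N/N\to f_0(y^*)$ in probability.*

*(c) If $\lambda(y^*)>1$, there is $\delta>0$ such that $E_N/N\ge f_0(y^*)+\delta$ with high probability.*

*(d) For $p=3$, case (b) occurs exactly for $d=4,6,8,10$. For fixed $\delta>0$ and large $p$, case (b) occurs when $d\le(2\pi-\delta)4^p/p^2$, and case (c) when $d\ge(2\pi+\delta)4^p/p^2$.*

For $p=3$ the resulting energies confirm the predictions of [2,4]:

| $d$ | $\lim E_N/N$ | $y^*$ | $\lambda(y^*)$ |
|---|---|---|---|
| 4 | −1.21771 | 1.4115 | 0.605 |
| 6 | −1.54414 | 0.9016 | 0.777 |
| 8 | −1.80920 | 0.7179 | 0.872 |
| 10 | −2.03932 | 0.6149 | 0.946 |

We begin with some identities. Let
$$c(r)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)},\qquad C=c(\rho),\qquad \eta=2yq\kappa,\qquad D=\ln\big(2(1-\varepsilon)\big)-\eta .$$
The binary entropy of $q$ is $h=\ln2-C$. With $b_d=d2^{-d}\binom dn$,
$$\varepsilon(r)=\frac{b_d}2\int_r^1(1-x^2)^{n-1}dx,\qquad (1-\varepsilon)\kappa=(1-q)b_d(1-\rho^2)^{n-1}.\tag{1}$$
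Hence $\partial_y\ln(1-\varepsilon)=2q\kappa$, and the complexity $\Sigma:=y^2f_0'(y)$ equals $D-dC/p$. A maximizer exists because $f_0'(0+)=(b_d^2-d/p)/2>0$ and $\Sigma(\infty)=(1-d/p)\ln2<0$. At any zero of $\Sigma$,
$$f_0=2\bar V-d/p,\qquad \bar V:=q(d/p-\kappa).$$

As $y$ increases, $\kappa$ decreases from $b_d>1$ to $0$. So $-\ln(1-\varepsilon)=\int_y^\infty2q\kappa\,dy'\le\kappa\ln(1+t)$, which gives
$$D\ge\ln2-\kappa h\ge(1-\kappa)\ln2.\tag{2}$$
Finally, $\partial_q\Sigma=2y[d/p-\partial_q(q\kappa)]$ and $\partial_q(q\kappa)=\kappa(n\rho+q\kappa)/(1-q)\le n\kappa$. Therefore
$$\Sigma\text{ is strictly decreasing in }y\text{ on the interval where }\kappa<2/p.\tag{3}$$

The lower bound on the energy rests on the next inequality, a case of the composition theorem of [11]. We include a proof because we need its equality cases.

**Lemma 1.** *Let $F:\{\pm1\}^d\to\mathbb Z$ change by at most one when a coordinate is flipped. Then*
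$$\sum_\xi t^{\min(F(\xi),F(-\xi))}\le2(1-\varepsilon)\sum_\xi t^{F(\xi)}.$$
*Equality forces $F=\mathrm{const}-\frac12\sum u_j\xi_j$, with all $u_j\in\{0,\pm1\}$ and at most one $u_j$ equal to zero.*

*Proof.* Let $\mu\propto t^F$ and $\mu'(\xi)=\mu(-\xi)$. Under either probability measure, the conditional probabilities of a coordinate given any other coordinates lie in $[q,1-q]$. Define convex homogeneous functions by $U_0(\alpha,\beta)=\max(\alpha,\beta)$ and
$$U_{r+1}(\alpha,\beta)=U_r((1-q)\alpha,q\beta)+U_r(q\alpha,(1-q)\beta).$$
The function $U_r(x\alpha,x'\beta)+U_r((1-x)\alpha,(1-x')\beta)$ is convex in $(x,x')\in[q,1-q]^2$. It equals $U_{r+1}(\alpha,\beta)$ at the two off-diagonal corners and $U_r(\alpha,\beta)\le U_{r+1}(\alpha,\beta)$ at the other two. Revealing the coordinates in any order gives $\sum\max(\mu,\mu')\le U_d(1,1)=2(1-\varepsilon)$, which is the inequality.

Suppose that equality holds and that $\alpha=\mu(\xi_1=1)$ lies strictly between $q$ and $1-q$. Reveal $\xi_1$ first and some $\xi_j$ second. As $d-2$ is even, $U_{d-2}(\alpha,\beta)$ contains a positive multiple of $\max(\alpha,\beta)$. This term gives $U_{d-2}(\alpha,1-\alpha)<U_{d-1}(\alpha,1-\alpha)$, so the second step must use an off-diagonal corner. This means that $\mu(\xi_j=1\mid\xi_1=\pm1)$ both equal $q$ or both equal $1-q$.

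Thus all coordinates but at most one have an extreme marginal. For such a coordinate every conditional probability takes the same extreme value, so the increment of $F$ in it is constantly $1$ or constantly $-1$. ∎

*Proof of (a).* Let $V_r$ be the least number of violated clauses when $\sigma_i=1$ for all $i>r$, and put $Z_r=\mathbb E\,t^{V_r}$. Flipping spin $r+1$ reverses the couplings of the clauses that contain it an odd number of times. Multiply these couplings by signs $\xi$ and call the resulting value of $V_r$ $F(\xi)$, adding dummy coordinates if there are fewer than $d$. The corresponding value of $V_{r+1}$ is $\min(F(\xi),F(-\xi))$. Lemma 1 gives
$$Z_{r+1}\le2(1-\varepsilon)Z_r.\tag{4}$$
Since $Z_0=((1+t)/2)^{dN/p}$, the first assertion follows. Jensen's inequality gives the second. ∎

To decide when this bound is attained, we describe low energy states by their cavity messages. A *labelling* gives each spin a vector $u\in\{\pm1\}^d$, with one sign per half-edge. For a half-edge $e$, let $v_e$ be the majority of the other $k$ signs at its spin, and put $\phi_e=u_ev_e$. Call $e$ *frustrated* if $\phi_e=-1$. A clause $a$ is *consistent* if $\phi_e=J_a\prod_{e'\in a}v_{e'}$ for all $e\in a$. A consistent clause is called frustrated if its half-edges are.

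A spin is *free* if its signs sum to zero. All its half-edges are then frustrated, and the value of $v_e$ splits them into two *sides* of size $n$. A configuration $\sigma$ is *admissible* if each spin that is not free equals the majority of its label. A half-edge $e$ of spin $i$ is *active* if $\sigma_i\ne v_e$. Thus an admissible configuration activates one side of each free spin and nothing else.

Let $\nu(u)\propto e^{y|\sum u_j|}$, and call a labelling *typical* if its empirical law is $\nu+o(1)$. Under $\nu$, the sign $\phi_d$ has mean $\rho$ and is independent of $u_1,\dots,u_k$. Also $|u_1+\dots+u_k|=1$ with probability $\kappa/n$. So a typical labelling has $(qd+o(1))N$ frustrated half-edges, and a fraction $\kappa/n+o(1)$ of them belong to free spins.

A consistent clause is violated exactly when it is frustrated and has an even number of active half-edges. Consequently, for a typical labelling with $o(N)$ inconsistent clauses and any admissible $\sigma$,
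$$\#\{\text{violated clauses}\}=\bar VN+\sum_a2\lfloor A_a/2\rfloor+o(N),\tag{5}$$
where $A_a$ counts the active half-edges in $a$.

A given typical labelling is consistent at all clauses, or at all but $o(N)$ of them, with probability $\exp(-N[d(1-1/p)h+(d/p)\ln2]+o(N))$. In the first case we assume that $p$ divides the number of frustrated half-edges. The entropy of $\nu$ is $H(\nu)=dh+D$, so the first moment exponent is
$$H(\nu)-d(1-1/p)h-(d/p)\ln2=\Sigma.\tag{6}$$

The conditions $A_a\le1$ form a 2-SAT problem on the free spins, and $\lambda$ is its branching number.

**Lemma 2.** *Fix a typical labelling, discard any $o(N)$ half-edges, and split the remaining frustrated ones uniformly into groups of $p$. If $\lambda\le1$, then with high probability some admissible $\sigma$ has at most one active half-edge in all but $o(N)$ groups. If $\lambda>1$, the probability that some admissible $\sigma$ has at most one in every group is at most $e^{-\delta N}$, where $\delta=\delta(p,d,y)>0$.*

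*Proof.* If a half-edge is active, every other half-edge of a free spin in its group forces the opposite side of that spin to be active. Locally, the sides forced by a given side form a nondegenerate branching process with mean offspring $n(p-1)\kappa/n=\lambda$.

Let $\lambda\le1$. The process dies out, so for all but $o(N)$ sides the closure under forcing contains no two opposite sides. Go through these closures in order, assigning the spins not yet assigned, as in [13]. Two active half-edges of assigned spins cannot share a group, because the earlier closure would have made the later half-edge inactive. Only $o(N)$ spins remain unassigned.

Let $\lambda>1$. Call a free spin *fresh* if none of its half-edges has been discarded, exposed or queued. A round starts by putting the two sides of a fresh spin in two queues. The queues take steps alternately, and the round ends when either is empty.

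A step removes one half-edge from its queue and exposes the rest of its group. For each fresh spin met, the opposite side joins that queue. An exposed half-edge already in a queue is removed from it. If it lay in the same queue, the corresponding value of the starting spin is refuted.

Run $\gamma N$ steps in all, with $\gamma$ small. Over two steps, each queue length has bounded increments with conditional mean at least $\lambda-1-O(\gamma)>0$. Both queues can reach any fixed length with positive probability. By Azuma's inequality, a round therefore survives to the end with conditional probability bounded below, and the probability that it ends after exactly $j$ steps decays exponentially in $j$.

It follows that the total duration of the finished rounds has an exponential tail. So, except with exponentially small probability, a surviving round starts in the first third of the time, and both its queues have length of order $N$ throughout the last third. Each step in the last third refutes its value with probability bounded below. Hence both values are refuted, except with exponentially small probability. ∎

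*Proof of (c).* Take $y=y^*$. By (a) and concentration, it suffices to exclude $\mathbb EV/N\to\bar V$ along a subsequence. Suppose this happens, and let $Z_r$ now include the average over $G$.

Jensen's inequality shows that the product of the bounds (4) is tight up to $e^{o(N)}$. We can therefore choose $r$ with
$$N-r\to\infty,\qquad N-r=o(N),\qquad Z_{r+1}/Z_r\to2(1-\varepsilon).$$
Let $\mathbb P_r$ be the law of $(G,J)$ tilted by $t^{V_r}$. Up to constants there are finitely many functions $F$. So, with $\mathbb P_r$-probability tending to one, the function attached to spin $r+1$ gives equality in Lemma 1.

Given $J$ and the edges of the first $r$ spins, the remaining slots are matched uniformly under $\mathbb P_r$. Call such a slot *neutral* if reversing its coupling leaves $V_r$ unchanged. By Lemma 1, two random remaining slots are both neutral with probability $o(1)$. Hence the fraction of neutral slots tends to zero in probability. Likewise, the mixed second difference of $V_r$ in the couplings of two random remaining slots vanishes with high probability.

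Reversing boundedly many couplings changes $\mathbb P_r$ by a bounded factor. So with high probability the $2d$ clauses at spins $r+1$ and $r+2$ are distinct, and $V_r$ is affine in their couplings with all increments $\pm1$. The same holds under $\mathbb P_{r+2}$, whose density relative to $\mathbb P_r$ is bounded.

Now work in the system with $r+2$ released spins. Call a released spin $i$ *good* if the minimum with $\sigma_i=1$, after multiplying its $d$ couplings by $\xi$, has the form $\mathrm{const}-\frac12\sum u_e\xi_e$ with $u\in\{\pm1\}^d$. Label good spins by $u$ and the others arbitrarily. Spins $r+1$ and $r+2$ are good with high probability, and resampling their couplings under $\mathbb P_{r+2}$ shows that their labels then have law $\nu\otimes\nu$. By exchangeability, with high probability all but $o(N)$ spins are good and the labelling is typical.

A clause $a$ whose spins are all good is consistent. Indeed, reversing $J_a$ changes $V_{r+2}$ by $u_ev_e$ for each $e\in a$, so these products have a common value $\phi$. Take an optimum $\sigma$ of the cheaper of the two instances. It is optimal for both, so $J_a\prod_{i\in a}\sigma_i=\phi$. The minimum with $\sigma_i$ held fixed also changes by $\phi$, which gives $\sigma_iu_e=\phi$. Hence $\sigma_i=v_e$, as required.

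Any optimum is admissible at the good spins, so (5) gives $V_{r+2}\ge\bar VN-o(N)$. On the other hand $Z_{r+2}=t^{\bar VN+o(N)}$, which implies $V_{r+2}\le\bar VN+o(N)$ with high probability under $\mathbb P_{r+2}$. By (5) again, $A_a\le1$ for all but $o(N)$ clauses.

On this event the density of $\mathbb P_{r+2}$ is $e^{o(N)}$. So with probability $e^{-o(N)}$ under the original law, there are a typical labelling and an admissible $\sigma$ such that all but $o(N)$ clauses are consistent and have $A_a\le1$. The exceptional clauses and their half-edges can be chosen in $e^{o(N)}$ ways. By (6) and Lemma 2, the same probability is at most $e^{(\Sigma-\delta+o(1))N}$. Since $\Sigma(y^*)=0$, this is a contradiction. ∎

We turn to (b). Fix any $y$ such that
$$\Sigma(y)=0,\qquad\lambda(y)\le1.\tag{7}$$
The *planted model* is defined as follows. Choose a labelling $X$ uniformly among those with a prescribed empirical law $\nu+o(1)$, for which $p$ divides the number of frustrated half-edges. Then choose $(G,J)$ uniformly among the instances that make every clause consistent. We shall show that $H(X\mid G,J)=o(N)$.

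This entropy is controlled by a scalar recursion. A symmetric random variable $m\in[-1,1]$ with law $P$ defines a channel that sends a sign $s$ to an output with law $(1+sm)P(dm)$. Let $\hat m$ be a product of $p-1$ independent copies of $m$. Draw $u\sim\nu$ and pass its coordinates independently through the channel of $\hat m$, obtaining $Y_1,\dots,Y_d$. Let $v$ be the majority of $u_1,\dots,u_k$, and put $m_j=\mathbb E[v\mid Y_1,\dots,Y_j]$ for $0\le j\le k$.

We call $m$ a *fixed point* if $m_k$ has the law of $m$. With $\hat m$ independent of $m_j$, define
$$I_j=I(Y_d;Y_1,\dots,Y_j)=\mathbb E\,c(\rho\hat mm_j),\qquad B=\frac dpI_k-\sum_{j=0}^k(I_k-I_j).\tag{8}$$

**Lemma 3.** *Under (7), $\limsup H(X\mid G,J)/N\le\sup B$, the supremum being over fixed points.*

*Proof.* Call $(u_e,v_e)$ the *value* of a half-edge and of its slot, and label each clause by the values of its slots. The empirical law of values tends to $\nu_E$, under which $v$ is uniform and $\phi$ is independent with mean $\rho$. The empirical law of clause labels tends to $\nu_C$, with one such $\phi$ and $p$ independent uniform signs $v$. Given all labels, the matching is uniform among those that preserve values.

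*Step 1: cavities.* Choose $K$ spins, $K$ clauses and $K$ edges uniformly, and call them *pieces*. Below, $o(1)$ refers to $N\to\infty$ followed by $K\to\infty$. We may assume that the pieces are far apart.

Erase the chosen edges, all edges at the chosen nodes, and the couplings of the chosen clauses. Call the unmatched half-edges and slots of the other nodes *stubs*. Reveal the values of a uniformly random number, at most $\sqrt K$, of random stubs. Let $\mathcal F$ record the remaining instance and the revealed values, but not which piece a stub came from. Write $\mu_b$ for the conditional law of the value of stub $b$ given $\mathcal F$.

The pinning lemma [12,14] applies to any random vector over a fixed finite alphabet. It says that after such a revelation, the conditional law of any fixed number of random coordinates is within expected total variation $o(1)$ of the product of its marginals.

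Given $\mathcal F$ and the labels, the law of the erased matching is invariant under permutations of stubs of the same kind and value. Given $\mathcal F$ and the labels of the nodes not chosen, the labels of the pieces of each kind are exchangeable. With high probability their empirical laws are $\nu,\nu_C,\nu_E$ up to $o(1)$. In particular, each kind of stub has empirical value law $\nu_E+o(1)$.

Thus the joint probability of given labels and attachments for boundedly many pieces is asymptotically proportional to
$$\prod_{\text{pieces}}\Pr(\text{label})\cdot\frac{\Pr(\text{each stub }b_j\text{ has the required value }s_j\mid\mathcal F)}{\prod_j\nu_E(s_j)}.$$
By pinning, we obtain the following description, up to $o(1)$ in total variation.

(∗) Given $\mathcal F$, these pieces have independent labels with laws $\nu,\nu_C,\nu_E$. Given the labels, each end with value $s$ independently selects a stub $b$ of the appropriate kind, with probability proportional to $\mu_b(s)$.

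These selections are channels from values to stubs. Call them $\mathsf A$ for stubs of clauses and $\mathsf B$ for stubs of spins. We identify a channel with the law of its posterior under the prior $\nu_E$. These laws form a compact space, so we may assume that $(\mathsf A,\mathsf B)$ converges in law along a subsequence.

*Step 2: the recursion.* Define $T_S\mathsf A$ as the following channel. Draw a spin label conditioned on the value of one half-edge, and observe the other $k$ values through $\mathsf A$. Define $T_C\mathsf B$ similarly from a clause label, observing its coupling as well. Both maps are continuous.

Restore $k$ of the edges of one chosen spin. Up to $o(1)$, the result is the cavity experiment with $K-1$ spins, $K$ clauses and $K+1$ edges. The new stub is an end of a random erased edge. Given the labels, it is therefore asymptotically uniform among the spin stubs, and knowing which stub is new has a negligible effect on posteriors.

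By (∗), the posterior of the new stub is a sample from $T_S\mathsf A$. By (∗) with one more edge included, the restoration changes the other $\mu_b$ by $o(1)$ on average. So the posterior of the new stub is also a sample from $\mathsf B$, conditionally on $(\mathsf A,\mathsf B)$. The same argument applies to a clause. In the limit, almost surely,
$$\mathsf B=T_S\mathsf A,\qquad\mathsf A=T_C\mathsf B.\tag{9}$$

*Step 3: counting replicas.* Starting from $\mathcal F$, restore one spin, one clause and two edges, and forget which they were. Call the resulting information $\mathcal G$. The restored pieces are asymptotically uniform in the graph.

Let $S_S,S_C,S_E$ be the expected conditional entropies, given $\mathcal G$, of the label of a uniform spin, clause and edge. By (∗) they equal, up to $o(1)$, the expected entropies that remain after observing:

- a spin through $d$ copies of $\mathsf A$;
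- a clause through its coupling and $p$ copies of $\mathsf B$;
- an edge through $\mathsf A$ and $\mathsf B$.

Also by (∗), the values of two uniform edges are asymptotically independent given $\mathcal G$.

Draw $X^1,\dots,X^L$ independently from the law of $X$ given $\mathcal G$. On the true graph $G$, let $H_S,H_C,H_E$ be the entropies of the empirical laws of their joint labels on spins, clauses and edges. By Stirling's formula, at most
$$(dN)!\,\exp\big(N[H_S+\tfrac dpH_C-dH_E]+o(N)\big)$$
tuples $(G,X^1,\dots,X^L)$ have given empirical laws. There are polynomially many such laws, and $H(G)\ge\ln(dN)!-O(N)$. Hence
$$L\,H(X\mid\mathcal G)\le H(X^1,\dots,X^L\mid G)\le N\,\mathbb E[H_S+\tfrac dpH_C-dH_E]+O(N),$$
where the constant in $O(N)$ does not depend on $L$.

Given $\mathcal G$, the mean of each empirical law is a mixture of $L$-fold product measures. Its entropy exceeds the average entropy of its components by between $0$ and $O(\ln L)$, because the type is a sufficient statistic. Concavity gives $\mathbb EH_S\le LS_S+O(\ln L)$, and likewise for clauses. The empirical edge law concentrates given $\mathcal G$, by pairwise independence, so $\mathbb EH_E\ge LS_E-o(1)$. Moreover $H(X\mid G,J)\le H(X\mid\mathcal G)+\sqrt K\ln4$. Letting $L\to\infty$ last, we obtain
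$$H(X\mid G,J)/N\le S_S+\tfrac dpS_C-dS_E+o(1).\tag{10}$$

*Step 4: reduction to one sign.* Iterate (9), so that $\mathsf B$ observes the couplings of a deep tree and noisy values at its leaves. The messages directed toward the root, and the couplings, can be generated from the root sign $v$ without using the root sign $u$.

Reversing $u$ changes only the messages directed away from the root. At a spin the change passes to $n$ clauses with probability $\kappa/n$, and otherwise stops. At a clause it passes to all $p-1$ children. This branching process has mean $\lambda\le1$ and dies out. Hence $\mathsf B$ depends only on $v$.

It follows that $\mathsf A$ depends only on $u$. Its posterior mean is a uniform coupling times a product of $p-1$ posterior means of $\mathsf B$, so it is symmetric. By (9), $\mathsf B$ is then symmetric too, and it is the channel of a fixed point $m$. For this pair of channels the three entropies are
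$$S_S=H(\nu)-d\,\mathbb Ec(\hat m)+\sum_{j=0}^kI_j,$$
$$S_C=h+(p-1)\ln2-p\,\mathbb Ec(m)+I_k,$$
$$S_E=h+\ln2-\mathbb Ec(m)-\mathbb Ec(\hat m)+I_k.$$
By (6), their combination in (10) is $\Sigma+B=B$. ∎

The remaining task is analytic.

**Lemma 4.** *Under (7), every fixed point has $B\le0$.*

Put $w=\mathbb Em^2$ and $\theta^2=\mathbb E\hat m^2=w^{p-1}$. If $w=0$ then $B=0$, and if $w=1$ then $B=-\Sigma=0$. We shall exclude the other fixed points near $w=1$ and bound $B$ at the rest. We first collect two sets of tools, then treat $p=3$ and $p\ge4$ in turn. The decimals below come from evaluating explicit elementary functions and one-dimensional Gaussian integrals, and bounds are rounded in the safe direction.

*Extremal channels.* Among channels with $\mathbb E\hat m^2=\theta^2$, the quantity $\mathbb Em_j^2$ is smallest when $|\hat m|=\theta$ and largest when $|\hat m|\in\{0,1\}$. This comparison is known; see [15]. To verify it, write $\mathbb Em_j^2$ as an expectation over independent symmetric outputs. In each output $x$ the integrand has the form $(a_0+a_1x)^2/(a_2+a_3x)$, with $a_2\ge|a_3|$. Its even part is convex and nondecreasing in $x^2$.

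Consider the channel $|\hat m|=\theta$, and regard its outputs as signs. Let $W(\theta)=\mathbb Em_k^2$, which is nondecreasing. Put $S=Y_1+\dots+Y_k$ and $f(\theta)=\mathbb E[v\operatorname{sign}S]$. Every fixed point satisfies
$$w\ge W(\theta)\ge f(\theta)^2.\tag{11}$$

Let $R$ be a sum of $n-1$ independent steps, each equal to $+1$ and to $-1$ with probability $(1-\theta^2)/4$, and to $0$ otherwise. Put $\Gamma_\pm=\mathbb E\chi_\pm(R)$, where $\chi_\pm(0)=1$ and $\chi_\pm(j)=(z\pm1)z^{|j|-1}/2$ for $j\ne0$. Then $f(1)=1$ and
$$f'=\kappa\Gamma_-,\qquad \pi_1:=\Pr(|S|=1)=\frac\kappa n\Gamma_+,\qquad \pi_2:=\mathbb E[vS;|S|=1]=\frac{\theta\kappa}n\Gamma_-.$$
Indeed, $f'=k\,\mathbb E[vu_1;\,Y_2+\dots+Y_k=0]$. For uniform inputs, $u_2+\dots+u_k$ has the law of $2R$ given this tie. Restoring the weight $e^{y|u_1+\dots+u_k|}$ and summing over $u_1$ gives the first formula. The other two follow in the same way, since $|S|=1$ means that exactly $n$ coordinates leave a tie when removed. Projecting $v$ on $\operatorname{sign}S$ separately on $\{|S|=1\}$ and on its complement gives
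$$W\ge f^2+\frac{(\pi_1f-\pi_2)^2}{\pi_1(1-\pi_1)}.\tag{12}$$

Next, $\Gamma_-$ is convex in $1-\theta^2$. To see this, write
$$\chi_-(j)=\tfrac{1-t}2(z^j+z^{-j})+\big[\tfrac{1+t}2\mathbf 1_{j=0}-\tfrac{1-t}2t^{|j|}\big].$$
The bracket has a nonnegative Fourier transform. So $\Gamma_-$ is a positive mixture of $(n-1)$th powers of nonnegative affine functions of $1-\theta^2$.

Let $\beta=1/4$ for $p=3$ and $\beta=1/3$ for $p\ge4$, and put
$$g(\theta)=1-\frac1{p-1}\int_\theta^1[1+\beta(1-x^2)]\,dx.$$
Comparing derivatives gives $g(\theta)>\theta^{1/(p-1)}$ for $\theta<1$. The function $f'-g'$ is convex in $1-\theta^2$, and it is nonpositive at $\theta=1$ because $\lambda\le1$. So as $\theta$ decreases from 1, the difference $f-g$ starts at zero, first rises and then falls, either phase possibly being absent. Together with (11), this shows:
$$\text{if }f(\theta_0)\ge g(\theta_0),\text{ then no fixed point has }\theta_0\le\theta<1.\tag{13}$$

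*Gaussian comparisons.* Let $\Phi$ be the normal distribution function, $Q=1-\Phi$, and $\ell(a)=-\ln(1-a)$. Wallace's bounds [16] read
$$Q\big(\sqrt{d\,\ell(r^2)}\big)\le\varepsilon(r)\le Q\big(\sqrt{(d-\tfrac12)\ell(r^2)}\big).\tag{14}$$
They follow from (1) by the substitution $s^2=\ell(x^2)$. The resulting density is proportional to $e^{-ds^2/2}s/\sqrt{1-e^{-s^2}}$, whose ratios to the two Gaussian densities are monotone.

Put $D_G(\zeta)=\ln(2\Phi(\zeta))-\zeta\Phi'(\zeta)/\Phi(\zeta)$. Since $\Phi'/\Phi$ is decreasing and convex [17], $D_G$ is increasing and concave in $\zeta^2$. It vanishes at zero. If $\varepsilon=Q(\zeta)$, then
$$D\ge D_G(\zeta).\tag{15}$$
Indeed, by (1), $\varepsilon$ is the tail at $y$ of the density $\frac12b_d\cosh^{-d}$, and $\eta(1-\varepsilon)$ is $y$ times this density at $y$. Compare it with the centered Gaussian density that has the same tail at $y$. The two cross in $(0,y)$ and in $(y,\infty)$, and their ratio first decreases and then increases. So the ratio is at most one at $y$. This says $\eta(1-\varepsilon)\le\zeta\Phi'(\zeta)$, which is (15).

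*Proof of Lemma 4 for $p=3$.* We first locate the solutions of (7). For $d=4,6,8,10$, the function $\Sigma$ changes sign within $0.001$ of the value of $z$ in the next table, and $\kappa<1/2$ there. By (3) this gives the only solution. For $d=12$ and $z=2.99$ we have $\kappa=0.502\ldots$ and $\Sigma<-0.0007$, so by (3) there is no solution.

Let $d\ge14$ and $\xi^2=d\,\ell(\rho^2)$. The ratio $b_d/\sqrt d$ increases, so it exceeds $0.7837$. At $\xi^2=3.45$ we have $\rho<0.4674$, $(1-\rho)\sqrt{\ell(\rho^2)}<0.2645$ and $\varepsilon>0.031$. Then (1) gives
$$\kappa=\frac{b_de^{-\xi^2/2}}{2(1-\rho)(1-\varepsilon)}>\frac12.$$
So (7) requires $\xi^2>3.45$. In that range, (1), (14) and $y^2\ge\ell(\rho^2)$ give
$$D\le D_G(\xi)+0.018\,\xi\Phi'(\xi)/\Phi(\xi)\le0.528+0.071(\xi^2-3.45).$$
On the other hand $C/\ell(\rho^2)$ decreases in $\rho$, so $dC/3>0.529$ at $\xi^2=3.45$. The derivative of $dC/3$ in $\xi^2$ is at least $(1-\rho^2)/6>0.11$ up to $\xi^2=5$, where $dC/3$ exceeds $\ln2$. Thus $\Sigma<0$, and (7) has no solution.

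Four connectivities remain, and now $\theta=w$. Since $(m_j)$ is a martingale, (8) gives
$$I_0=0,\qquad I_k\le Cw^3,\qquad I_k-I_j\ge\tfrac12\rho^2w^2(w-\mathbb Em_j^2).$$
Let $\alpha_0=0$, and let $\alpha_i\ge\mathbb E(\mathbb E[v\mid u_1,\dots,u_i])^2$ be as in the table. The bounded quantities are finite binomial sums. The comparison of channels gives
$$\sum_{j=1}^{k-1}\mathbb Em_j^2\le P(w^2),\qquad P(x):=\sum_{j=1}^{k-1}\mathbb E\,\alpha_{\mathrm{Bin}(j,x)}.$$
Hence $B\le0$ whenever
$$P(w^2)/w\le U:=k-1-(d/3-1)\,2C/\rho^2.\tag{16}$$
The listed sequences are concave, so $P$ is concave. It lies below its tangent $\binom k2\alpha_1x$ at $0$. It also lies below its tangent at $1/2$, whose coefficients are rounded up in the table to $A_0+A_1x$.

| $d$ | $z$ | $\alpha_1,\dots,\alpha_{k-1}$ | $A_0$ | $A_1$ | $U\ge$ |
|---|---|---|---|---|---|
| 4 | 16.829 | .809, .900 | .180 | 1.710 | 1.596 |
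| 6 | 6.069 | .547, .715, .862, .923 | .580 | 2.812 | 2.889 |
| 8 | 4.203 | .410, .588, .733, .818, .893, .938 | .949 | 3.920 | 4.207 |
| 10 | 3.421 | .327, .498, .635, .728, .806, .861, .912, .948 | 1.306 | 5.043 | 5.532 |

The first tangent proves (16) for $w\le0.45$. Since $A_0/w+A_1w$ is convex, checking the endpoints proves (16) on $[0.45,0.75]$, and on $[0.45,0.8]$ for $d=4$.

For larger $w$ we evaluate the polynomials $f,g,\pi_1,\pi_2$ and use (12).

| $d$ | $\theta_0$ | $1-f(\theta_0)\le$ | $1-g(\theta_0)\ge$ | lower bounds on $W$ at $\theta=.75,.77,.79,\dots$ |
|---|---|---|---|---|
| 4 | .80 | .0997 | .1046 | not needed |
| 6 | .80 | .1038 | .1046 | .773, .794, .815 |
| 8 | .83 | .0881 | .0884 | .774, .795, .815, .834 |
| 10 | .87 | .0669 | .0670 | .775, .795, .815, .834, .852, .871 |

Each entry in the last column exceeds $\theta+0.02$. By (11) and monotonicity of $W$, it excludes fixed points with $w\in[\theta,\theta+0.02]$. These intervals reach $\theta_0$, and (13) excludes $[\theta_0,1)$. ∎

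*Proof of Lemma 4 for $p\ge4$.* Put $\Lambda=dC=pD$, $a=\rho^2$ and $\varepsilon=Q(\zeta)$. By (2), $\Lambda>1.8$.

*Step 1: locating the parameters.* Kaluza's theorem [18] states that if a power series has positive log-convex coefficients, then all nonconstant coefficients of its reciprocal are nonpositive. Apply it to $2c(\sqrt a)/a$ and to $\ell(a)/a$. It shows that $\omega(a)=1/a-1/(2c(\sqrt a))$ is increasing and convex, and that
$$\Delta(\theta):=\frac1{2C}-\frac{\theta^2}{\ell(\theta^2a)}\ge\frac{\theta^2}2+\frac{\theta^4a}{12}+\frac{\theta^6a^2}{24}-\omega(a).$$
Here $\omega(0)=1/6$, $\omega(0.78)<0.2196$ and $\omega(1)<0.279$. Note that
$$\Delta(\theta)\ge\frac1{4\Lambda}\iff(d-\tfrac12)\,\ell(\theta^2a)\ge2\theta^2\Lambda.\tag{17}$$
As $\Delta(1)>0.22$, (14), (15) and (17) give $\zeta^2\ge2\Lambda\ge2pD_G(\zeta)$. We use the following values.

| $\zeta$ | 2.18 | 2.25 | 2.37 | 2.54 |
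|---|---|---|---|---|
| $D_G(\zeta)>$ | .596 | .608 | .626 | .647 |

Since $D_G(\zeta)/\zeta^2$ decreases, we get $\zeta>2.18$, and $\zeta>2.54$ if $p\ge5$. In particular
$$0.596<D<\ln2,\qquad\frac\varepsilon{1-\varepsilon}<0.015,\qquad\frac\eta\Lambda\le\frac{\ln2-D}{4D}<0.041.\tag{18}$$

*Step 2: no fixed point has $0.6\le\theta^2<1$.* Take $\theta_0^2=0.6$, so that $g(\theta_0)<1-0.241/(p-1)$. Given $v=1$, the vector $u$ consists of independent signs of mean $\rho$ conditioned on $v=1$. Inputs with $v=-1$ give $\operatorname{sign}S$ a nonpositive mean. Hence
$$f(\theta_0)\ge\frac{1-2\varepsilon(\rho\theta_0)}{1-\varepsilon}.$$

If $p\ge5$, then $\Delta(\theta_0)>0$ and $d\ge6$ give $(d-\frac12)\ell(0.6a)\ge1.1\Lambda>0.71p$. So
$$1-f(\theta_0)\le2Q(\sqrt{0.71p})<\frac{0.241}{p-1}.$$
The last inequality holds at $p=5$, where it reads $0.0595\ldots<0.06025$. It propagates because $Q(\sqrt{x+0.71})\le e^{-0.355}Q(\sqrt x)$.

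If $p=4$, then $C\le\frac23\ln2$, so $a<0.78$ and $\omega(a)\le1/6+0.068a$. This gives $\Delta(\theta_0)>0.109>1/(4\Lambda)$. By (14), (15) and (17),
$$f(\theta_0)\ge\frac{1-2Q\big(\sqrt{4.8D_G(\zeta)}\big)}{\Phi(\zeta)}.$$
The table divides $[2.18,\infty)$ into four intervals. On each, bound the numerator at the left end and the denominator at the right end. This gives $f(\theta_0)>0.92>g(\theta_0)$. In both cases (13) applies.

*Step 3: a bound on $B$.* Put $x=\mathbb Ec(\rho\hat m)/C$ and $\bar w=x^{1/(p-1)}$. We may now assume $x\le\theta^2<0.6$, and we have $\bar w\le w$. Jensen's inequality, applied to the series for $c$, gives $I_k\ge Cx\bar w$.

Keep each observation with probability $\gamma$, and replace it by $0$ otherwise. Let $P_0$ and $P_\pm$ be the laws of these observations when the inputs are independent with mean $0$ and $\pm\rho$, and put $\bar P=(P_++P_-)/2$. Let $T$ be the relative entropy of their actual law with respect to $P_0$. The chain rule gives $T=\mathbb E\sum_{j<\mathrm{Bin}(d,\gamma)}I_j$. Dropping the other terms of (8), we get
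$$B\le T-d(\gamma-1/p)I_k.\tag{19}$$

Conditioning on $v=1$ raises the mean of $\sum u_j$ from $d\rho$ to $d\rho+2q\kappa$. Also $\mathbb E[\hat m\operatorname{artanh}(\rho\hat m)]\le xy$, because $rc'(r)/c(r)$ increases. Therefore
$$\mathbb E\Big[\ln\frac{dP_+}{dP_0}\Bigm|v=1\Big]\le\gamma x(\Lambda+\eta).\tag{20}$$

Let $\Theta=\ln(dP_+/d\bar P)$ and $I_*=\mathbb E_{P_+}\Theta$. We have $\Theta\le\sum_j\operatorname{artanh}(\rho Y_j)$, and this sum has nonpositive mean for each input with $v=-1$. So $\mathbb E[\Theta\mid v=1]\ge I_*/(1-\varepsilon)$. By data processing, the relative entropy of the actual law with respect to $\bar P$ is at most
$$-\ln(1-\varepsilon)-\mathbb E_\nu\ln\big(1+e^{-2y|\sum u_j|}\big)\le(1-\ln2)\frac\varepsilon{1-\varepsilon},$$
where we used $\mathbb E_\nu e^{-2y|\sum u_j|}=\varepsilon/(1-\varepsilon)$. Combining these bounds,
$$T\le\gamma x(\Lambda+\eta)-I_*\qquad\text{whenever }I_*\ge1-\ln2.\tag{21}$$

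Let $I_G(s)=\ln2-\mathbb E\ln(1+e^{-2s-2\sqrt sZ})$, with $Z$ standard normal. This is the information about a uniform sign in a Gaussian observation with signal-to-noise ratio $s$, and
$$I_G(1)>0.336,\qquad I_G(2)>0.499,\qquad I_G(2.5)>0.549.$$
We claim that $I_*\ge I_G(s)$ for $s=2\Lambda\gamma x$. The quantity $I_*$ is the information about a uniform sign in $d$ conditionally independent observations. If the sign has prior mean $b$, one of them supplies
$$\gamma\,\mathbb E[c(\rho\hat m)-c(b\rho\hat m)]\ge\gamma Cx(1-b^2).$$
A Gaussian observation with ratio $2\gamma Cx$ supplies at most $\gamma Cx(1-b^2)$. Replacing the observations one at a time by Gaussian ones proves the claim.

For $1\le s\le2\Lambda x$ we have $1/p\le\gamma\le1$ and $I_*>1-\ln2$. Thus (19) and (21) give
$$B\le Dx\bar w+\frac s2\Big(1-\bar w+\frac\eta\Lambda\Big)-I_G(s).\tag{22}$$

*Step 4: the range $x\ge1/(2\Lambda)$.* Here $\bar w\ge(2p\ln2)^{-1/(p-1)}>0.56$. If $x\le1/(8D)$, then (22) with $s=1$ gives $B\le0.311-I_G(1)<0$.

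For larger $x$, use $\bar w\ge x^{1/3}$ and (18). For $1\le s\le8Dx$ we get $B\le\Psi_s-I_G(s)$, where
$$\Psi_s=Dx^{4/3}+\frac s2\Big(\frac34-x^{1/3}+\frac{\ln2}{4D}\Big).$$
This function is convex in $x$ and in $D$ separately, so it suffices to check endpoints.

- For $1/(8D)\le x\le1/(4D)$, take $s=1$. The left endpoint gives at most $0.311$. The value at the right endpoint decreases in $D$ and is below $0.334$ at $D=0.596$.
- For $1/(4D)\le x\le0.55$, take $s=2$. The corners of $[0.36,0.55]\times[0.596,\ln2]$ give $\Psi_2<0.494$.
- For $0.55\le x\le0.6$, take $s=2.5$. The corners of $[0.55,0.6]\times[0.596,\ln2]$ give $\Psi_{2.5}<0.5484$.

So $B<0$ throughout this range.

*Step 5: the range $x\le1/(2\Lambda)$.* Take $\gamma=1$. Then $T$ is the relative entropy of the law of $Y$ given $v=1$ with respect to $P_0$, minus $I(v;Y)$. At a fixed point,
$$I(v;Y)\ge\mathbb Ec(m)\ge w/2+w^2/12.$$

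For an input of mean $\rho$, the squared maximal correlation between $u_j$ and $Y_j$ is $\mathbb E[(1-\rho^2)\hat m^2/(1-\rho^2\hat m^2)]\le w$. Maximal correlation tensorizes. So the $\chi^2$ divergence of the conditioned law of $Y$ from $P_+$, and hence its relative entropy, is at most $w\varepsilon/(1-\varepsilon)$. With (18), (19) and (20), this gives
$$B\le x\big[\Lambda+\eta-(1-1/p)\Lambda\bar w\big]-\big(0.485\,\bar w+\bar w^2/12\big).$$

If $\bar w\ge0.58$, the first term is at most $(1.041-0.75\bar w)/2\le0.303$, while the second exceeds $0.309$. If $\bar w\le0.58$, use $\eta\le\ln2-D$. The first term is then at most
$$\bar w^{p-1}\big(p-(p-1)\bar w\big)\ln2\le\bar w^3(4-3\bar w)\ln2\le0.485\,\bar w+\bar w^2/12.$$
In both cases $B\le0$. ∎

We can now finish the proof of the theorem.

*Proof of (b).* Assume (7). Lemmas 3 and 4 give $H(X\mid G,J)=o(N)$. By (6) and the chain rule, the relative entropy of the planted law of $(G,J)$ with respect to the original law is
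$$H(X\mid G,J)-N\Sigma+o(N)=o(N).$$
By Lemma 2 and (5), the event $V\le(\bar V+\delta)N$ has planted probability tending to one, for every $\delta>0$. Its original probability is therefore at least $e^{-o(N)}$. Exponential concentration yields $\limsup\mathbb EV/N\le\bar V$. Together with (a), this proves $E_N/N\to f_0(y)$ in probability.

A maximizer with $\lambda\le1$ satisfies (7), so (b) follows. By (a), we have also shown that every solution of (7) maximizes $f_0$. ∎

*Proof of (d).* By the last remark and (c), case (b) occurs exactly when (7) has a solution. For $p=3$ the solutions were found in the proof of Lemma 4.

In general, (3) shows that a solution exists exactly when $dC\le pD$ at the point where $\lambda=1$. At that point (1) gives
$$(n-1)\,\ell(\rho^2)=\ln\frac{(p-1)(1-q)b_d}{1-\varepsilon}.$$
Let $p\to\infty$. If $d\le p^3$, then $dC\le n\ell(\rho^2)=O(\ln p)$, and $dC\le pD$ follows from (2). If $d>p^3$, then $\rho^2=O(d^{-1}\ln d)$ and $\varepsilon,\eta=o(1/p)$. Since $b_d\sim\sqrt{2d/\pi}$, we get, uniformly in $d$,
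$$2dC=\ln\frac{dp^2}{2\pi}+o(1),\qquad 2pD=p\ln4+o(1).$$
Comparing the two expressions proves (d). ∎

To conclude, for $p\ge3$ and even $d>p$ the factorized formula gives the ground state energy exactly when the 2-SAT problem on its free spins has branching number at most one. For $p=3$ this confirms, at even connectivities, the stability boundary predicted in [4]. Beyond the boundary we have proved that the true energy is strictly larger, but we have not determined it. Odd connectivities and the Bicoloring energies of [2] are not covered by our theorem.

---

[1] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987); M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[2] S. Franz, M. Leone, F. Ricci-Tersenghi and R. Zecchina, *Exact solutions for diluted spin glasses and optimization problems*, Phys. Rev. Lett. **87**, 127209 (2001).

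[3] K. Y. M. Wong and D. Sherrington, J. Phys. A **21**, L459 (1988).

[4] A. Montanari and F. Ricci-Tersenghi, *On the nature of the low-temperature phase in discontinuous mean-field spin glasses*, arXiv:cond-mat/0301591.

[5] O. Dubois and J. Mandler, *The 3-XORSAT threshold*, Proc. 43rd FOCS (2002).

[6] S. Franz and M. Leone, arXiv:cond-mat/0208280; S. Franz, M. Leone and F. L. Toninelli, arXiv:cond-mat/0307367; D. Panchenko and M. Talagrand, arXiv:math/0405357; M. Lelarge and M. Oulamara, arXiv:1708.02457.

[7] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math; D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.

[8] Z. Bartha, N. Sun and Y. Zhang, *Breaking of 1RSB in random MAX-NAE-SAT*, arXiv:1904.08891.

[9] J. Ding, A. Sly and N. Sun, Acta Math. **217**, 263 (2016).

[10] E. Csóka and V. Harangi, *The independence ratio of random regular graphs and the limits of factors of iid*, arXiv:2612.51040.

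[11] P. Kairouz, S. Oh and P. Viswanath, IEEE Trans. Inf. Theory **63**, 4037 (2017).

[12] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018); A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **372**, 441 (2019).

[13] S. Even, A. Itai and A. Shamir, SIAM J. Comput. **5**, 691 (1976).

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[15] H. Roozbehani and Y. Polyanskiy, *Low density majority codes and the problem of graceful degradation*, arXiv:1911.12263.

[16] D. L. Wallace, Ann. Math. Statist. **30**, 1121 (1959).

[17] M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).

[18] T. Kaluza, Math. Z. **28**, 161 (1928).
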